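\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Which Plants Can Neuromorphic Bursts Entrain?\\ \Large A Classification and a Comparison with Spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic neuromorphic controller fires a burst of fixed width whenever the plant output and its derivative meet a threshold set. It has no observer and no clock. We determine which single-input single-output linear plants of relative degree at least two it can drive into an exponentially stable rhythm with transversal threshold crossings. With bursts, these are exactly the plants with no pole at the origin. With instantaneous spikes, the plant must in addition have relative degree at most three or poles with negative sum, and this is also sufficient. The rhythms use one-bit events and can approximate any continuous half-wave symmetric waveform whose odd harmonics avoid the poles and zeros of the plant. With bursts, finitely many additional thresholds with integer weights make the rhythm attract any prescribed compact set of nonzero initial states. The plant may be unstable and non-minimum phase.
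\end{abstract}

\section{INTRODUCTION}

Neuromorphic controllers interact with their plants through brief, stereotyped events, and sustaining the oscillation of a pendulum has become their benchmark task~\cite{schmetterling}. Medvedeva, Franci, and Casta\~nos~\cite{mfc} extracted from this benchmark an architecture for arbitrary rational plants. A memoryless sensor emits an event when the pair $(y,\dot y)$ meets a threshold set, and each event fires a burst. In~\cite{mfc}, the resulting oscillation is predicted by harmonic balance, its stability is assumed, and the choice of the threshold set for a general plant is left open. Bursts are preferred to spikes because actuators respond to them more reliably and because their width can be graded.

Stability has been proved in several special settings. Petri, Postoyan, and Heemels treat the linearized pendulum with spikes at zero crossings~\cite{petri}. Wu and Cecconi study local orbital stability for a pendulum coupled to a pattern generator~\cite{wu}. Cecconi et al.\ obtain rhythms in loops of fading-memory event operators under a small-gain condition~\cite{cecconi}. For unstable linear plants of arbitrary order, the designs we know of concern equilibria and use integrate-and-fire neurons to emulate a stabilizing controller~\cite{emulation,lorden}. In particular, \cite{lorden} achieves semi-global stability with graded spikes when the plant can be stabilized by static output feedback.

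These works do not say which plants the architecture of~\cite{mfc} can make oscillate stably, or whether bursts can do anything that spikes cannot. One might expect a short list of plants, since the sensor sees only two coordinates of the state and remembers nothing.

We answer both questions for constant pulse width, relative degree $r\ge2$, and exponentially stable rhythms with transversal events. Bursts succeed if and only if the plant has no pole at the origin. Spikes succeed if and only if, in addition, $r\le3$ or the sum of the poles is negative (Corollary~\ref{cor:class}). The waveform can be prescribed up to any positive tolerance, subject to half-wave symmetry and a nonresonance condition. With bursts, the rhythm can be made to attract any compact set of nonzero initial states (Proposition~\ref{prop:semi}). This last result uses integer weights at a bounded number of start-up events. All other events carry one bit, as in~\cite{mfc}. These are existence results for a known plant, with no estimate of robustness margins.

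Several ideas are borrowed. Stabilizing a hybrid orbit by reshaping its guards is proposed in~\cite{zhu}, and return maps that lose rank are studied in~\cite{burden}. Our linearized loop is a time-varying memoryless output feedback, a subject that goes back to~\cite{aeyels,brockett} and in which the obstruction given by Liouville's formula is classical. The removal of one direction at a time follows Artstein and Weiss~\cite{artstein}. For spikes with $r\ge4$ we use Ma\~n\'e's mixing of expanding and contracting directions, in the exterior-power form of Bochi and Viana~\cite{bochi}. The feedbacks in~\cite{aeyels,brockett,artstein} are scheduled by a clock. Here the schedule must be written into a fixed subset of the plane and must also capture solutions that start far from it. The versions of these tools that we need are proved below.

\section{ARCHITECTURE AND OBSTRUCTIONS}

\subsection{Plant, sensors, and actuation}

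\begin{assumption}\label{ass:plant}
The plant $\dot x=Fx+bu$, $y=cx$, is a minimal realization of $P\in\RR(s)$, of order $n$ and relative degree $r\ge2$.
\end{assumption}

This assumption is in force throughout. The sensor reads $z=(y,\dot y)=Cx$, where $C$ has the independent rows $c$ and $cF$. We write $g(t)=ce^{Ft}b$ for all real $t$. After changing the sign of the input if needed, $cF^{r-1}b>0$.

A \emph{sensor} is a closed set $\Gamma=-\Gamma\subset\RR^2$ with an odd weight function $\alpha:\Gamma\to\mathbb Z$. It is a \emph{one-bit} sensor if $|\alpha|\le1$. A larger weight stands for several identical sensors that fire together. The set of \emph{events} is $\AC=\{\tau\mid z(\tau^-)\in\Gamma\}$. For a constant $\beta>0$, the \emph{burst} and \emph{spike} controls are, respectively,
\[
 u=\sum_{\tau\in\AC}\alpha\big(z(\tau^-)\big)\Pi_{\beta,\tau}
 \qquad\text{and}\qquad
 u=\beta\sum_{\tau\in\AC}\alpha\big(z(\tau^-)\big)\delta_\tau\;,
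\]
where $\Pi_{\beta,\tau}$ is the indicator of $[\tau,\tau+\beta]$. The first is the fast loop of~\cite{mfc}, in which the adaptation of $\beta$ is frozen. A \emph{pulse} is a burst or a spike, and an \emph{edge} is a time at which a pulse begins or ends. Solutions start with no burst running. All the sensors we construct are finite unions of line segments, so they satisfy~\cite[Assumption~1]{mfc}.

\subsection{Problem formulation}

An event at time $\tau$ is \emph{transversal} if, near $z(\tau^-)$, the set $\Gamma$ is a smooth curve of constant weight that is not tangent to $\dot z(\tau^-)\neq0$. A \emph{rhythm} is a periodic solution with a finite, nonzero number of events per period, all transversal.

A rhythm $x$ is \emph{stable} if there are $t_0\notin\AC$, $M>0$, and $\varrho\in(0,1)$ with the following property. If $x(t_0)$ is displaced by a small enough vector $\xi$, the subsequent events $\tau_k'$ of the new solution $x'$ have the same weights as the subsequent events $\tau_k$ of $x$, and
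\begin{equation}\label{eq:stable}
 |\tau_k'-\tau_k-\theta|+|x'(\tau_k'^{\,-})-x(\tau_k^-)|\le M\varrho^k|\xi|\;,\quad k\ge1\;,
\end{equation}
for some $\theta$ with $|\theta|\le M|\xi|$. This is exponential orbital stability with asymptotic phase. The problem is to decide for which plants some sensor and some $\beta$ produce a stable rhythm.

\subsection{The effect of one event}

Call an event \emph{isolated} if its pulse is disjoint from all other pulses. Once the pulse is over, the motion is the same as if the state had jumped by $\alpha v$ at the event, where
\[
 v=\int_0^\beta e^{-Fs}b\,\rd s\quad\text{for bursts}\;,\qquad v=\beta b\quad\text{for spikes}\;.
\]
Let $d=Fv$, and let the row $\nu$ be normal to $\Gamma$. To first order, a displacement $\xi$ delays an isolated transversal event by $-\nu C\xi/(\nu\dot z)$, where $\dot z=\dot z(\tau^-)$. A unit delay changes the equivalent jump by $-\alpha d$. The event therefore acts on displacements through
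\begin{equation}\label{eq:S}
 S=I+\alpha d\,\frac{\nu C}{\nu\dot z}\;,\qquad \det S=1+\alpha\frac{\nu Cd}{\nu\dot z}\;.
\end{equation}
For every $\nu$, the matrix $S$ maps the incoming velocity $Fx$ to the outgoing velocity $F(x+\alpha v)$.

The two actuators differ in the vector $Cd$. For spikes, $Cd=\beta(cFb,cF^2b)$, which vanishes exactly when $r\ge4$. For bursts, $d=b-e^{-F\beta}b$, so $cd=-g(-\beta)$ and $Cd\ne0$ for all small $\beta$, whatever the relative degree.

\subsection{Two obstructions}

\begin{proposition}\label{prop:integrator}
If $P$ has a pole at the origin, there is no stable rhythm, with bursts or with spikes.
\end{proposition}

\begin{proof}
Take a row $q\ne0$ with $qF=0$, so that $q\dot x=qb\,u$. By time $\tau_k^-$, the pulse fired at $\tau_i<\tau_k$ has delivered the area $\alpha_i\min\{\beta,\tau_k-\tau_i\}$ if it is a burst, and $\alpha_i\beta$ if it is a spike. Suppose that~\eqref{eq:stable} holds. For large $k$, these areas agree for $x$ and $x'$ except for boundedly many recent pulses, and for those the difference tends to zero. Hence $q\big(x'(\tau_k'^{\,-})-x(\tau_k^-)\big)\to q\xi$, which contradicts~\eqref{eq:stable} when $q\xi\ne0$.
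\end{proof}

\begin{proposition}\label{prop:volume}
If $r\ge4$ and $\tr F\ge0$, there is no stable rhythm with spikes.
\end{proposition}

\begin{proof}
Let $T_0$ be the period of a stable rhythm and $\Phi$ the derivative of $x(t_0)\mapsto x(t_0+T_0)$. Since $Cd=0$, \eqref{eq:S} gives $\det\Phi=e^{T_0\tr F}\ge1$. Also $\Phi f=f$ for $f=\dot x(t_0)\ne0$. By~\eqref{eq:stable}, the distance from $\Phi^k\xi$ to $\RR f$ decays exponentially for every $\xi$. The other $n-1$ eigenvalues of $\Phi$ thus lie in the open unit disc, a contradiction.
\end{proof}

\section{RHYTHMIC SENSOR DESIGN}

In this section we show that there is no other obstruction.

\begin{assumption}\label{ass:target}
The plant has no pole at the origin. The target $y^\star$ is continuous and satisfies $y^\star(t+T)=-y^\star(t)$, where $T>0$ and no odd multiple of $\mathrm{i}\pi/T$ is a pole or a zero of $P$.
\end{assumption}

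Thus $F$ and $I+e^{FT}$ are invertible. Since $d/\beta\to Fb$, the pair $(F,d)$ is controllable for small $\beta$, and we consider only such $\beta$. Fix $\Delta\in(0,T/2]$ so that, for $0<|t|\le\Delta$,
\begin{equation}\label{eq:Delta}
 I\pm e^{Ft}\ \text{are invertible}\;,\qquad t^{r-1}g(t)>0\;,\qquad t^{r-2}g'(t)>0\;.
\end{equation}

The design has three steps.
\begin{enumerate}
 \item Choose an open-loop firing pattern whose response is close to $y^\star$.
 \item Perturb it so that the response visits each firing point of the plane only once per period. A short segment through that point then fires the pulse at the right time.
 \item Tilt some of the segments. This leaves the periodic solution unchanged and alters its linearization.
\end{enumerate}
We begin with the last step.

\subsection{Tilted thresholds}

At an isolated event with $\dot y\ne0$, parametrize the normal by $\nu=(1/\dot y-\kappa\ddot y,\ \kappa\dot y)$, with all derivatives taken from the left. We call $\kappa\in\RR$ the \emph{tilt}. Zero tilt is a vertical segment, that is, a threshold on $y$. Then~\eqref{eq:S} becomes
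\begin{equation}\label{eq:tilt}
 S=I+\alpha d\Big(\frac{c}{\dot y}+\kappa\lambda\Big)\;,\qquad \lambda=\dot y\,cF-\ddot y\,c\;,\qquad \lambda\xi=\det(\dot z,C\xi)\;.
\end{equation}

\begin{proposition}\label{prop:steer}
Let $S_j(\kappa)=I+d_j(\ell_j+\kappa\lambda_j)$, $1\le j\le k$, where $k\ge2n$, the $d_j\in\RR^n$ are columns, and $\ell_j,\lambda_j$ are rows. Suppose that any $n$ consecutive $d_j$ are independent and that $\lambda_jd_i\ne0$ for $|i-j|=1$. Let $\xi,\eta\in\RR^n$ with $\lambda_1\xi\ne0$, and suppose that $\lambda_kd_k\ne0$ or $\lambda_k\eta\ne0$. Then $S_k(\kappa_k)\cdots S_1(\kappa_1)\xi=\eta$ for some $\kappa_1,\dots,\kappa_k$.
\end{proposition}

\begin{proof}
Consider the nonempty affine space of all $\mu\in\RR^k$ with $\xi+\sum_i\mu_id_i=\eta$, and put $\xi_j=\xi+\sum_{i<j}\mu_id_i$. We claim that none of the affine functions $\mu\mapsto\lambda_j\xi_j$ vanishes identically on it.

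For $j=1$ this is assumed. For $1<j\le k-n+1$, increase $\mu_{j-1}$ by one and compensate with $\mu_j,\dots,\mu_{j+n-1}$. This adds $d_{j-1}$ to $\xi_j$. For $k-n+1<j<k$, increase $\mu_{j+1}$ by one and compensate with $\mu_{j-n},\dots,\mu_{j-1}$. This subtracts $d_{j+1}$ from $\xi_j$. Finally, $\lambda_k\xi_k=\lambda_k\eta-\mu_k\lambda_kd_k$, and $\mu_k$ can take any value. The claim follows.

Choose $\mu$ with all $\lambda_j\xi_j\neq0$ and set $\kappa_j=(\mu_j-\ell_j\xi_j)/(\lambda_j\xi_j)$.
\end{proof}

Let $m=4n(n-1)$. A \emph{block} is a sequence of $m$ consecutive isolated events with nonzero real weights $\alpha_j$. We write $R(\kappa)$ for its linearization, that is, the ordered product of the $m$ matrices~\eqref{eq:tilt} and the free flows between them.

\begin{proposition}\label{prop:block}
Let $\bar x(t)=e^{Ft}p$, let $(F,\bar d)$ be controllable, and let $a\in\RR^2$ satisfy $\det(C\dot{\bar x}(t),a)\not\equiv0$. For almost all $\bar t_1<\dots<\bar t_m$ there is $\delta>0$ with the following property. Consider a block with times $|t_j-\bar t_j|<\delta$ and incoming state within $\delta$ of $\bar x(\bar t_1)$. Suppose that $|\alpha_jd|<\delta$ and that the lines $\RR d$ and $\RR\bar d$ make an angle less than $\delta$. Then $\dot y(t_j^-)\ne0$ for all $j$, and:
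\begin{enumerate}[i)]
 \item If $Cd\ne0$ and the lines $\RR Cd$ and $\RR a$ make an angle less than $\delta$, then $R(\kappa)$ has rank one for some $\kappa$. Its image is the line of the outgoing velocity.
 \item If $Cd=0$, then every vector not parallel to the incoming velocity is mapped, for suitable $\kappa$, to any given vector not parallel to the outgoing velocity.
\end{enumerate}
\end{proposition}

\begin{proof}
In the moving coordinates $e^{-Ft}x$ the free flows disappear, and the events take the form in Proposition~\ref{prop:steer} with
\[
 d_j=\alpha_je^{-Ft_j}d\;,\qquad \ell_j=ce^{Ft_j}/\dot y(t_j^-)\;,\qquad \lambda_j=\lambda(t_j)e^{Ft_j}\;.
\]
Let $\bar\lambda$ be the row in~\eqref{eq:tilt} computed along $\bar x$. Then $\bar\lambda(t)e^{Ft}\xi$ is the Wronskian of $ce^{Ft}Fp\not\equiv0$ and $ce^{Ft}\xi$. By analyticity and observability, it vanishes identically only if $\xi\in\RR Fp$. The rows $\bar\lambda(t)e^{Ft}$ therefore span a space of dimension $n-1$. The columns $e^{-Ft}\bar d$ span $\RR^n$. Consequently, each of the following conditions fails only on the zero set of a nonzero analytic function of the times:
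\begin{itemize}
 \item $c\dot{\bar x}(\bar t_j)\ne0$ and $\det(C\dot{\bar x}(\bar t_j),a)\ne0$;
 \item $\bar\lambda(\bar t_j)e^{F(\bar t_j-\bar t_i)}\bar d\ne0$ for $i\ne j$;
 \item any $n$ of the $e^{-F\bar t_j}\bar d$, and any $n-1$ of the $\bar\lambda(\bar t_j)e^{F\bar t_j}$, are independent.
\end{itemize}
Fix times that satisfy them all. For small $\delta$, the corresponding conditions hold for the block, and each $S_j(0)$ is close to $I$. The $n-1$ rows $\lambda_jS_{j-1}(0)\cdots S_i(0)$, $i\le j\le i+n-2$, are then independent, and their common kernel is the line of the velocity. Hence, under zero tilts, a vector not parallel to the velocity is \emph{seen} (not annihilated by $\lambda_j$) at one of any $n-1$ consecutive events.

In case i), $\lambda_jd_j=\alpha_j\det(\dot z(t_j^-),Cd)\ne0$. Divide the block into $n-1$ groups of $4n$ events. Suppose that the product over the preceding groups has rank at least two, and take a vector in its image that is not parallel to the velocity. Keep the tilts zero until it is seen, and send it to zero with the rest of the group by Proposition~\ref{prop:steer}. This lowers the rank. The velocity is never annihilated, so the final rank is one.

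In case ii), $\lambda_jd_j=0$, so $\lambda_jS_j=\lambda_j$. With zero tilts, propagate the initial vector forward and the target backward until each is seen. Apply Proposition~\ref{prop:steer} to these two events and those between them.
\end{proof}

\subsection{Firing patterns}

A \emph{pattern} consists of times $0<\tau_1<\dots<\tau_J<T-\beta$ and signs, extended by $\tau_{j+J}=\tau_j+T$ with the opposite sign. Its \emph{response} is the unique motion with $x(t+T)=-x(t)$ driven by the corresponding pulses. A pattern is \emph{simple} if different pulses have different edges and, at every edge $t$,
\begin{equation}\label{eq:simple}
 \dot y(t^-)\ne0\qquad\text{and}\qquad z(t^-)\ne z(s^\pm)\quad\text{for all } s\not\equiv t \pmod{2T}\;.
\end{equation}

\begin{proposition}\label{prop:simple}
Fix the signs. Almost every pattern such that
\begin{equation}\label{eq:dense}
 \tau_{j+n}-\tau_j<\Delta-\beta\quad\text{for all } j\in\mathbb Z
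\end{equation}
is simple.
\end{proposition}

\begin{proof}
After removing a closed null set, the edges are distinct and any $n$ consecutive vectors $e^{-F\tau_j}d$ are independent. By~\eqref{eq:dense}, every open interval of length $\Delta$ contains $n$ whole pulses. Shifting them changes the state transition across that interval by an arbitrary vector, to first order.

Fix an edge $t$ and let $t<s<t+T$. Shifts of the pulses inside $(t,s)$ and $(s,t+T)$ give variations
\[
 \delta x(s)=e^{F(s-t)}\delta x(t)+\mu\;,\qquad -\delta x(t)=e^{F(t+T-s)}\delta x(s)+\mu'\;.
\]
Here $\mu$ is arbitrary if $s-t\ge\Delta$, and $\mu'$ is arbitrary if $t+T-s\ge\Delta$. At least one of these holds, so $\delta x(t)$ is arbitrary. Hence $y(t)\ne0$ and $\dot y(t^-)\ne0$ for almost every pattern. This also settles the case $s\equiv t+T$ of~\eqref{eq:simple}.

It remains to exclude $z(t)=\pm z(s)$ for $t<s<t+T$. If both intervals have length at least $\Delta$, then $\delta x(t)$ and $\delta x(s)$ can be chosen independently. Otherwise, leave the pulses in the short interval fixed. The variations of $z(t)\pm z(s)$ then have the form $C(I\pm e^{Fh})\delta x(t)$ with $0<|h|<\Delta$, and are arbitrary by~\eqref{eq:Delta}.

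In every case, the two scalar equations can be solved locally for two of the firing times, as Lipschitz functions of $s$ and the other $J-2$ times. For spikes, this is done separately on each interval between spikes, using one-sided limits at its ends. The solutions $(\tau,s)$ thus lie on countably many Lipschitz graphs of dimension $J-1$, whose projections to $\RR^J$ are null.
\end{proof}

A simple pattern is turned into a one-bit sensor as follows. Through each point $z(\tau_j^-)$, $1\le j\le 2J$, place a segment centered there and carrying the sign of the event, symmetrically about the origin. The segments are vertical except at the events of a block. By avoiding finitely many values of each tilt, we ensure that
\begin{equation}\label{eq:generic}
 \parbox{0.85\textwidth}{no slope is an eigenvalue of $F$, and each segment is transversal to $\dot z(\tau_j^+)$ if $z$ is continuous at $\tau_j$.}
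\end{equation}
By~\eqref{eq:simple}, short enough segments are disjoint, miss the axis $\dot y=0$, and are met by the response only at their own events. The response is then a rhythm. Over a period, nearby solutions have exactly one event near each of its events and no others.

Let $\Phi(\kappa)=-\partial x(T)/\partial x(0)$. It fixes $\dot x(0)$ and induces a map $\bar\Phi(\kappa)$ on $\RR^n/\RR\dot x(0)$. No burst is running at times $0$ and $T$, so $\bar\Phi$ is the derivative of the half-period return map of the whole loop. The rhythm is stable if the eigenvalues of $\bar\Phi$, which we call its \emph{multipliers}, lie in the open unit disc.

\subsection{Closing the loop}

\begin{proposition}\label{prop:local}
Let Assumption~\ref{ass:target} hold and let $\varepsilon>0$. Consider bursts, or spikes with $r\le3$. For every small enough $\beta$ there is a one-bit sensor with a stable rhythm such that $x(t+T)=-x(t)$ and $\sup_t|y(t)-y^\star(t)|<\varepsilon$. The multipliers can be made arbitrarily small.
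\end{proposition}

\begin{proof}
The vector $Cd$ is analytic in $\beta$ and not identically zero, so its line has a limit $\RR a$ as $\beta\to0$.

By Fej\'er's theorem, $y^\star$ is a uniform limit of trigonometric polynomials with odd harmonics. By Assumption~\ref{ass:target}, each of them is the response to an input $u^\star$ of the same kind. Take such an input and set it to zero on $[0,h]\cup[T-h,T]$, with $h<\Delta/4$ small. By controllability, a further small change inside $(h,T-h)$ makes the initial state $p$ of the response satisfy $\det(CFp,a)\ne0$. We arrange that the output stays within $\varepsilon/2$ of $y^\star$.

The pattern has three kinds of events.
\begin{itemize}
 \item An event of sign $\pm$ occurs each time $\int_0^tu^\star$ has changed by $\pm\beta$ since the previous such event, or since time $0$.
 \item Positive events occur at times $\bar t_1<\dots<\bar t_m$ in $(0,h)$, given by Proposition~\ref{prop:block} for $p$, $a$, and $\bar d=Fb$.
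 \item Positive events occur on a fixed finite grid in $(h,T-h)$, fine enough to ensure~\eqref{eq:dense} for small $\beta$.
\end{itemize}
By Proposition~\ref{prop:simple}, an arbitrarily small perturbation of the times gives a simple pattern. As $\beta\to0$, the primitive of its input converges uniformly on $[0,T]$ to that of $u^\star$. Integration by parts in the variation-of-constants formula shows that the responses converge uniformly too.

For small $\beta$, the output is therefore within $\varepsilon$ of $y^\star$, and the first $m$ events form a block covered by Proposition~\ref{prop:block}\,i). Since $R(\kappa)$ is a factor of $\Phi(\kappa)$, suitable tilts give $\Phi$ rank one, and hence $\bar\Phi=0$. An arbitrarily small change of the tilts ensures~\eqref{eq:generic}.
\end{proof}

Spikes with $r\ge4$ cannot lower the rank. They can, however, spread the contraction of volume evenly over all directions.

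\begin{proposition}\label{prop:spikes}
Let Assumption~\ref{ass:target} hold, let $r\ge4$ and $\tr F<0$, and let $\varepsilon>0$. With spikes, for every small enough $\beta$ there is a one-bit sensor with a stable rhythm such that $\sup_t|y(t)-y^\star(t)|<\varepsilon$ and $x(t+kT)=-x(t)$ for some odd $k$.
\end{proposition}

\begin{proof}
Construct the pattern as in the previous proof, with any $a\ne0$. By~\eqref{eq:S}, $|\det\bar\Phi(\kappa)|=e^{T\tr F}$ for all $\kappa$. By Proposition~\ref{prop:block}\,ii), any nonzero vector of the quotient is mapped to any other by some $\bar\Phi(\kappa)$.

Let $Q$ be an even common multiple of the orders of those eigenvalues of $e^{FT}$ that are roots of unity. If $k\equiv1\pmod Q$, then $k$ is odd and $I+e^{FkT}$ is invertible. Consider all products $V$ of $k$ matrices $\bar\Phi(\kappa)$, with arbitrary tilts and $k\equiv1\pmod Q$. Write the moduli of the eigenvalues of $V$ as $e^{k\chi_1}\ge\dots\ge e^{k\chi_{n-1}}$, and put
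\[
 \Lambda_i(V)=\chi_1+\dots+\chi_i\;,\qquad \Lambda(V)=\sum_{i=1}^{n-2}\Lambda_i(V)\;.
\]
Since $\sum_i\chi_i=T\tr F$, the function $\Lambda$ is bounded below.

Suppose that $\gamma=\chi_i-\chi_{i+1}>0$. Let $E$ be the real spectral projector of $V$ for its $i$ largest eigenvalues. Choose $\Psi=\bar\Phi(\kappa)$ that maps a nonzero vector of the image of $E$ into its kernel. Then $\wedge^i(E\Psi E)=0$. Now $\wedge^iE$ is the spectral projector for the dominant eigenvalue of $\wedge^iV$, and the other eigenvalues have modulus at most $e^{k(\Lambda_i(V)-\gamma)}$. Hence, as $q\to\infty$ through multiples of $Q$,
\[
 \big\|\wedge^i(V^q\Psi V^q)\big\|\le\exp\big(qk(2\Lambda_i(V)-\gamma)+o(q)\big)\;.
\]
The product $V^q\Psi V^q$ has $2qk+1$ factors, so its $\Lambda_i$ is at most $\Lambda_i(V)-\gamma/2+o(1)$. By submultiplicativity of the norm, each other $\Lambda_j$ increases by at most $o(1)$. Thus $\gamma\le2(\Lambda(V)-\inf\Lambda)$. If $V$ nearly minimizes $\Lambda$, all the $\chi_i$ are therefore close to their mean $T\tr F/(n-1)<0$.

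Fix such a $V$. Regard $k$ consecutive half-periods as one pattern, with $kT$ in place of $T$, and give its $k$ blocks the tilts that define $V$. Proposition~\ref{prop:simple} applies because $I+e^{FkT}$ is invertible. An arbitrarily small perturbation of the times and tilts makes the pattern simple and ensures~\eqref{eq:generic}. The linearization depends continuously on these data by~\eqref{eq:tilt}, so the multipliers remain in the open unit disc.
\end{proof}

The nonresonance condition in Assumption~\ref{ass:target} excludes only countably many $T$. Propositions~\ref{prop:integrator}, \ref{prop:volume}, \ref{prop:local}, and~\ref{prop:spikes} thus give the classification.

\begin{corollary}\label{cor:class}
Under Assumption~\ref{ass:plant}, a stable rhythm exists for some sensor and some constant $\beta$
\begin{enumerate}[i)]
 \item with bursts, if and only if $P$ has no pole at the origin;
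 \item with spikes, if and only if $P$ has no pole at the origin and either $r\le3$ or the sum of its poles is negative.
\end{enumerate}
In both cases, one-bit sensors suffice.
\end{corollary}

\section{SEMI-GLOBAL ENTRAINMENT}

The rhythms above may have very small basins. For bursts, we now enlarge the basin to any compact set $K\subset\RR^n\setminus\{0\}$. The rest state has to be excluded, because an odd sensor never moves it.

Every solution that is not captured by the rhythm will meet a \emph{trigger} and receive a very large burst. Relative to that burst, all of $K$ is a small perturbation of the rest state. A block of tilted segments then erases the perturbation, and further bursts bring the state onto the rhythm.

Throughout this section, Assumption~\ref{ass:target} holds. We denote by $\Gamma_0$ the burst sensor of Proposition~\ref{prop:local}, by $\hat x$ its rhythm, and by $Z$ the curve traced by $\hat z$. We take $\beta$ so small that $2(m+3n+1)\beta<\Delta$. Choose a state $x^\circ=\hat x(t^\circ)$, $0<t^\circ<\tau_1$, whose output $y^\circ$ differs from the output at every event. After shortening the segments, the lines $y=\pm y^\circ$ miss $\Gamma_0$.

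We use two facts about a segment of $\Gamma_0$ on a line $\phi(z)=\dot y-\sigma y-\mathrm{const}=0$. First, a motion with constant input cannot slide along it. Otherwise $\dot y(t)=ce^{Ft}\dot x(0)$ would be a nonzero multiple of $e^{\sigma t}$, contrary to~\eqref{eq:generic}. Second,
\begin{equation}\label{eq:rolle}
 \frac{\rd^{r-1}}{\rd t^{r-1}}\phi(z)=cF^{r-1}b\,u+(cF^r-\sigma cF^{r-1})x\;.
\end{equation}
By Rolle's theorem, the segment is met at most $r-1$ times on an interval where the right-hand side keeps a strict sign. A vertical segment is met at most once while $\dot y$ keeps a strict sign.

\subsection{Triggers}

\begin{proposition}\label{prop:trigger}
There are a constant $B$ and a finite union $W=-W$ of closed vertical segments, disjoint from $Z$, $\Gamma_0$, the axis $\dot y=0$, and the lines $y=\pm y^\circ$, with the following property. Every solution of the loop with sensor $\Gamma_0$ that starts in $K$ meets $W$ or converges exponentially to a time shift of $\hat x$. Up to its first meeting with $W$, or forever if there is none, $|x|\le B$ and at most $B$ bursts are running.
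\end{proposition}

\begin{proof}
Enumerate the vertical segments with rational endpoints that miss the listed sets. Let $W_i$ be the union of the first $i$ and their mirror images. Fix a ball $U$ about $x^\circ$ from which solutions converge to the rhythm, with uniform bounds on the state and on the number of running bursts. It suffices to find $i$ such that every solution from $K$, within time $i$ and after at most $i$ events, meets $W_i$ or reaches $U$ with no burst running.

Suppose that, for each $i$, some solution $x_i$ fails to do so. We may assume that $x_i(0)\to x_0\ne0$.

\emph{Initial events.} If $Cx_0\notin\Gamma_0$, there is no event on a fixed initial interval for large $i$. Otherwise, only one segment is nearby, and all its events have the same sign. If it is vertical, it fires at most once. If not, \eqref{eq:rolle} has a strict sign near $x_0$ once a fixed number $k_0$ of events has occurred. While there have been at most $k_0+r$ events, the state stays near $x_0$ on a fixed interval shorter than $\beta$, so the count on that interval is in fact less than $k_0+r$.

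Passing to a subsequence and shrinking the interval to $[0,\delta]$, we may assume that these events tend to time $0$ and have a fixed total weight $w$. Then $x_i$ converges on $[0,\delta]$ to the analytic motion $\tilde x$ with constant input $w$. We have $\dot{\tilde y}\not\equiv0$: by observability if $w=0$, and because $\Gamma_0$ misses the axis if $w\ne0$.

\emph{The limit stays on $Z$.} Suppose that $\tilde z$ leaves $Z$. It is analytic and cannot slide along $\Gamma_0$, so it crosses one of the enumerated segments at an interior point. The same is then true of $z_i$ for large $i$, in bounded time and after boundedly many events. This contradicts the choice of $x_i$.

\emph{The limit follows the rhythm.} By~\eqref{eq:simple}, near the point of any edge the set $Z$ is a single graph $\dot y=\psi(y)$, with $\psi$ continuous and nonzero. The solutions of this scalar equation are time shifts of one another. If $w\ne0$, then $\tilde z(0)\in Z\cap\Gamma_0$ is the point of an event $\theta$, so
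\begin{equation}\label{eq:follow}
 \tilde y(t)=\hat y(t+\theta)
\end{equation}
for small $t\ge0$. If $w=0$, note that $Z$ is covered, off the axis, by finitely many closed arcs on which $\hat y$ is strictly monotone. Thus $\tilde z$ stays on one of them during some subinterval. We move the origin of time to an interior point of that subinterval at which $\tilde z\notin\Gamma_0$ and $\dot{\tilde y}\ne0$, and again obtain~\eqref{eq:follow} for some $\theta$.

Extend $\tilde x$ to all $t\ge0$ using the input $\tilde u$ that consists of $w\Pi_{\beta,0}$ and the bursts of $\hat u(\cdot+\theta)$ that begin at positive times. For $t>0$, the difference $\tilde u-\hat u(\cdot+\theta)$ jumps only when a burst of the rhythm ends, and it vanishes after time $\beta$. By analyticity, \eqref{eq:follow} holds on a maximal interval that is either unbounded or ends at such a time $t^*$.

On this interval, $\tilde z$ meets $\Gamma_0$ exactly as the rhythm does: transversally on both sides, and away from all other edges. By induction on these meetings, $x_i$ has one event near each of them and converges to $\tilde x$ on compact time intervals.

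If $t^*$ is finite, the convergence extends slightly beyond $t^*$, because $\tilde z(t^*)\notin\Gamma_0$. As $Z$ is a single graph there and~\eqref{eq:follow} fails, $\tilde z$ leaves $Z$ arbitrarily soon after $t^*$. This gives the same contradiction as before. If~\eqref{eq:follow} holds forever, observability gives $\tilde x(t)=\hat x(t+\theta)$ for $t\ge\beta$. Then $x_i$ reaches $U$ with no burst running, in bounded time and after boundedly many events, which is again a contradiction.
\end{proof}

\subsection{An excursion from rest to rest}

\begin{proposition}\label{prop:excursion}
Let $L=m+3n$. There are times $0=s_0<\dots<s_L$, with gaps larger than $\beta$, and nonzero real weights $w_0=1,w_1,\dots,w_L$, such that the motion from rest under $u=\sum_jw_j\Pi_{\beta,s_j}$ has the following properties on $[0,s_L+\beta]$:
\begin{enumerate}[i)]
 \item It ends at rest, and $z(t)\ne0$ at all interior times.
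 \item For $j\ge1$, $\dot y(s_j)\ne0$, and $z(s_j)\ne\pm z(t)$ for all $t\ne s_j$.
 \item The events $s_1,\dots,s_m$ form a block with $R(\kappa)$ of rank one for some $\kappa$.
\end{enumerate}
Moreover, any $n$ of the vectors $e^{-Fs_j}v$ are independent.
\end{proposition}

\begin{proof}
Since $(F,d)$ is controllable and $Cd\ne0$, we have $\det(Ce^{Ft}d,Cd)\not\equiv0$. Proposition~\ref{prop:block} thus applies with $p=v$, $\bar d=d$, and $a=Cd$. Choose times with the required gaps and $s_L+\beta\le\Delta$, outside the null set where that proposition or the independence fails.

Take $w_0=1$, take $w_1,\dots,w_m$ small and positive, and let the last $2n$ weights equal one. Choose the remaining $n$ weights so that $w$ belongs to
\[
 \mathcal L=\Big\{w\ \Big|\ \sum_jw_je^{-Fs_j}v=0\Big\}\;,
\]
the space of weights for which the motion ends at rest. Property iii) holds for all nearby $w\in\mathcal L$. We show that the other properties hold for almost all of them. Dividing by $w_0$ then completes the proof.

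Call $(0,s_m+\beta]$ the \emph{rise}, $[s_{L-2n+1},s_L+\beta)$ the \emph{fall}, and the interval between them the \emph{middle}. By~\eqref{eq:Delta}, $y$ and $\dot y$ are positive during the rise. During the fall,
\[
 y(t)=-\int_t^{s_L+\beta}g(t-s)u(s)\,\rd s\;,
\]
and $\dot y$ is given by the same formula with $g'$. Hence $y$ and $\dot y$ have constant, opposite signs there. It follows that $z(t)\ne0$ and $z(t)\ne\pm z(t')$ for distinct $t,t'$ in the union of the rise and the fall.

Now let $t$ lie in the middle and let $t'\ne t$. Denote by $G_1,G_2$ the first two groups of $n$ bursts and by $G_3,G_4$ the last two, in order. If $t'$ precedes $G_2$ or follows $G_3$, vary the weights of $G_2$ and $G_3$ within $\mathcal L$. This moves $x(t)$ arbitrarily and fixes $x(t')$. Otherwise, vary those of $G_1$ and $G_4$. This moves $x(t)$ arbitrarily, with $\delta x(t')=e^{F(t'-t)}\delta x(t)$. By~\eqref{eq:Delta}, the linear maps $w\mapsto z(t)\pm z(t')$ send $\mathcal L$ onto $\RR^2$ in both cases.

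Fix one of the two times at some $s_j$, $j\ge0$, and let the other vary. As in Proposition~\ref{prop:simple}, the zeros lie on Lipschitz graphs whose projections to $\mathcal L$ are null. Since $z(s_0)=0$, this proves i) and the second part of ii). Finally, each $w_j$, and each $\dot y(s_j)$ with $j\ge1$, is a nonzero linear function on $\mathcal L$.
\end{proof}

\subsection{The complete sensor}

\begin{proposition}\label{prop:semi}
Let Assumption~\ref{ass:target} hold and let $\beta$ be small enough. For every compact $K\subset\RR^n\setminus\{0\}$, the burst sensor $\Gamma_0$ can be extended by finitely many segments with integer weights, disjoint from $Z$, so that every solution starting in $K$ converges exponentially to a time shift of the rhythm $\hat x$. Each such solution meets the added segments at most $m+3n+1$ times.
\end{proposition}

\begin{proof}
Take $W$ and $B$ from Proposition~\ref{prop:trigger}, and let $\Gamma_0\cup W$ lie in the disc $|z|\le B_1$. Choose $\eta>0$ so that solutions starting within $\eta$ of $x^\circ$ converge to the rhythm without meeting $W$, and so that the strip $|y-y^\circ|\le2|c|\eta$ misses $\Gamma_0\cup W$.

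\emph{Construction.} For a large integer $N$, let $N_j=\lfloor Nw_j\rfloor$. Move the last $n$ times of Proposition~\ref{prop:excursion} by $O(1/N)$ so that
\[
 \sum_j\frac{N_j}{N}e^{-Fs_j}v=\frac1Ne^{-F(s_L+\beta)}x^\circ\;.
\]
The implicit function theorem allows this, because the limiting Jacobian has the independent columns $-w_jFe^{-Fs_j}v$. The motion $x_N$ from rest with weights $N_j$ then ends at $x^\circ$, and $x_N/N$ converges to the excursion.

Give $W$ the weight $N\sgn\dot y$. For $j\ge1$, center segments of length $\rho N$ and weights $\pm N_j$ at the points $\pm z_N(s_j)$. Their directions do not depend on $N$. They are vertical for $j>m$. For $j\le m$, they are a small perturbation, fixed below, of those in Proposition~\ref{prop:excursion}\,iii), and are transversal to the excursion on both sides. By properties i) and ii), we can then fix $\rho$ so small that, after division by $N$, these \emph{outer} segments are disjoint, stay away from the origin, and are met by motions near the excursion only at the intended events.

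For large $N$, no solution from $K$ meets an outer segment before it meets $W$. It remains to treat a solution that first meets $W$, say at time $0$ and, by symmetry, with $\dot y(0)>0$. All estimates below are uniform over these solutions.

\emph{Departure.} As long as the new events come from $\Gamma_0$ and number at most $r$ per segment, $u=N+O(1)$ on $[0,\beta]$. Therefore
\[
 x(t)=O(1+Nt)\;,\qquad \dot y(t)=Ng(t)+\dot y(0)+O(t)\;.
\]
Since $W$ misses the axis, $\dot y>Ng\ge0$ on a fixed interval $[0,\delta]$, with $\delta<\beta$ too short for an outer segment to be reached. Define $t_N\to0$ by $Ng(t_N)=B_1$. On $[t_N,\delta]$, the point $z$ is outside the disc. On $[0,t_N]$, the output increases strictly and by $o(1)$, so $W$ is not met again. Also $x=o(N)$ there, so~\eqref{eq:rolle} is positive and each segment of $\Gamma_0$ is met at most $r-1$ times. The assumption on the new events is therefore never violated on $[0,\delta]$.

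\emph{Erasure.} From time $\delta$ on, follow the motion with $\Gamma_0\cup W$ switched off. We check afterwards that it does not meet this set. At a fixed time $t_1\in(\beta,s_1)$, no burst is running and $|x(t_1)-x_N(t_1)|\le B_2$, where $B_2$ depends neither on $N$ nor on the outer segments. In the coordinates $x/N$, this is a displacement of order $1/N$. The solution thus meets the $L$ intended outer segments once each, in order.

Let $\Theta_N$ map the scaled state at time $t_1$ to the scaled state at the end of the last burst. It is smooth in the state, in the weights $N_j/N$, and in the positions of the scaled segments. Hence $\Theta_N$ converges in $C^2$, near the excursion, to a map $\Theta$. With the tilts of Proposition~\ref{prop:excursion}\,iii), every displacement becomes a time shift to first order. A time shift does not change the state at the end of the last burst, so $D\Theta=0$ on the excursion. We take the perturbation of the tilts so small that $\|D\Theta\|B_2<\eta/2$. For large $N$, the final state then satisfies
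\[
 |x_{\mathrm{end}}-x^\circ|\le\|D\Theta_N\|B_2+O(1/N)<\eta\;.
\]

\emph{Arrival.} Except during the first and last $\delta$ units of time, $|z|$ is of order $N$ by Proposition~\ref{prop:excursion}\,i). At time $t\le\delta$ before the end, $\dot y=N_Lg(-t)+O(1)$, and $|g(-t)|$ increases with $t$ by~\eqref{eq:Delta}. So $|\dot y|\le B_1$ is possible only on a final interval of length $o(1)$, on which $\dot y=O(1)$. On that interval, $y$ is within $o(1)$ of its final value, and $z$ lies in the strip chosen above. Thus $\Gamma_0\cup W$ is not met.

The solution arrives within $\eta$ of $x^\circ$ with no burst running, after $L+1$ events on the added segments. From there it converges to the rhythm and meets none of them again.
\end{proof}

Taking $y^\star(t)=A^\star\sin\omega t$ solves the rhythmic control problem posed in~\cite{mfc}, with integer weights allowed at start-up.

\begin{corollary}
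Let $P$ have relative degree at least two, no pole at the origin, and no pole or zero at an odd multiple of $\mathrm{i}\omega$, where $\omega>0$. For all $A^\star,\varepsilon>0$ and every compact $K\subset\RR^n\setminus\{0\}$, there are a constant burst width and a sensor with integer weights such that every solution starting in $K$ satisfies
\[
 \lim_{t\to\infty}\big(y(t+2\pi/\omega)-y(t)\big)=0\;,\qquad
 \lim_{t\to\infty}\Big|A^\star-\sup_{\tau\ge t}|y(\tau)|\Big|\le\varepsilon\;.
\]
\end{corollary}

\section{CASE STUDY: A PENDULUM WITH AN ELASTIC JOINT}

Suppose that the motor, with angle $q$, drives the linearized pendulum through a spring of stiffness $k>0$:
\[
 \ddot y+\zeta\dot y\pm\omega_{\mathrm n}^2y=k(q-y)\;,\qquad \ddot q=k(y-q)+u\;.
\]
Here $\zeta\ge0$ and $\omega_{\mathrm n}>0$, and the two signs correspond to the hanging and upright positions. The transfer function
\[
 P(s)=\frac{k}{(s^2+\zeta s\pm\omega_{\mathrm n}^2+k)(s^2+k)-k^2}
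\]
has relative degree four and no pole at the origin, and its poles sum to $-\zeta$.

By Corollary~\ref{cor:class}, spikes can produce a stable rhythm, about either position, exactly when $\zeta>0$. Even then, the determinant computed in Proposition~\ref{prop:volume} limits the exponential rate of convergence to $\zeta/3$. Bursts produce a stable rhythm for every $\zeta\ge0$, with arbitrarily small multipliers, and Proposition~\ref{prop:semi} makes it semi-globally attractive. For $\zeta=0$, no static output feedback stabilizes this plant, because the closed-loop poles still sum to zero.

The example also shows the cost of the design. For bursts,
\[
 Cd=\Big(\frac{k\beta^3}{6}+O(\beta^4),\ -\frac{k\beta^2}{2}+O(\beta^3)\Big)\;.
\]
By~\eqref{eq:S}, an event lowers the rank exactly when its segment is parallel to $\dot z+\alpha Cd$. Such a segment makes an angle $O(\beta^2)$ with the orbit, so short bursts require precisely placed thresholds.

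\section{CONCLUSIONS AND FUTURE WORKS}

For linear plants of relative degree at least two and pulses of constant width, we found two obstructions to a stable neuromorphic rhythm and proved that there are no others. Pulses of fixed area cannot correct a small offset in an integrator. Spikes cannot alter the contraction of volume when the relative degree is at least four. Bursts escape the second obstruction because of their duration, which gives a control-theoretic reason to prefer them.

Three questions remain open: whether semi-global entrainment is possible with one-bit events alone, whether adapting the burst width removes the obstruction at the origin, and how robustness margins trade off against the number of events per period.

\begin{thebibliography}{99}
\bibitem{schmetterling} R.~Schmetterling, F.~Forni, A.~Franci, and R.~Sepulchre, ``Neuromorphic control of a pendulum,'' \emph{IEEE Control Systems Letters}, vol.~8, 2024.
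\bibitem{mfc} T.~Medvedeva, A.~Franci, and F.~Casta\~nos, ``Formalizing neuromorphic control systems: A general proposal and a rhythmic case study,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, arXiv:2506.10203.
\bibitem{petri} E.~Petri, R.~Postoyan, and W.~P.~M.~H. Heemels, ``Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025, arXiv:2504.06046.
\bibitem{wu} D.~Wu and A.~Cecconi, ``On orbital stability of a neuromorphic controlled pendulum,'' arXiv:2612.03506, 2026.
\bibitem{cecconi} A.~Cecconi, M.~Bin, L.~Marconi, and R.~Sepulchre, ``Event-based analysis of neuromorphic feedback systems,'' arXiv:2611.13832, 2026.
\bibitem{emulation} E.~Petri et al., ``Emulation-based neuromorphic control for the stabilization of LTI systems,'' arXiv:2511.11875, 2025.
\bibitem{lorden} C.~Fernandez Lorden, E.~Petri, W.~P.~M.~H. Heemels, and A.~Franci, ``Proportional neuro-impulsive control of SISO LTI systems,'' arXiv:2611.13043, 2026.
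\bibitem{zhu} J.~Zhu, N.~J. Kong, G.~Council, and A.~M. Johnson, ``Hybrid event shaping to stabilize periodic hybrid orbits,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2022.
\bibitem{burden} S.~A. Burden, S.~Revzen, and S.~S. Sastry, ``Model reduction near periodic orbits of hybrid dynamical systems,'' \emph{IEEE Trans. Automatic Control}, vol.~60, no.~10, 2015.
\bibitem{aeyels} D.~Aeyels and J.~L. Willems, ``Pole assignment for linear time-invariant systems by periodic memoryless output feedback,'' \emph{Automatica}, vol.~28, pp.~1159--1168, 1992.
\bibitem{brockett} R.~W. Brockett, ``A stabilization problem,'' in \emph{Open Problems in Mathematical Systems and Control Theory}. Springer, 1999, pp.~75--78.
\bibitem{artstein} Z.~Artstein and G.~Weiss, ``State nullification by memoryless output feedback,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~17, 2005.
\bibitem{bochi} J.~Bochi and M.~Viana, ``The Lyapunov exponents of generic volume-preserving and symplectic maps,'' \emph{Annals of Mathematics}, vol.~161, 2005.
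\end{thebibliography}

\end{document}
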